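\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{times}

\begin{document}

\title{Stability of Regularized Least Squares Regression Tuned by Leave-One-Out}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\def\x{\mathbf{x}}
\def\X{\mathcal{X}}
\def\H{\mathcal{H}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\CV{\mathrm{CV}}

\begin{abstract}
Regularized least squares regression recovers any regression function $f_\E\in\H$, in the norm of the RKHS $\H$, if the parameter $\lambda$ tends to zero on a slow enough schedule. We ask whether this stability survives when $\lambda$ minimizes the leave-one-out error over $[N^{-\alpha},1]$, where $N$ is the sample size and $\alpha>1$ is arbitrary. For the Gaussian kernel the answer depends on the dimension $d$. On a cube or a sphere, the tuned algorithm is stable if and only if $d\geq2$. On the flat torus, with the periodized kernel, it is stable if and only if $d\geq5$. In the other dimensions its output is unbounded in probability for a generic $f_\E$. We also give a condition on the eigenvalues that is necessary and sufficient for stability, for every smooth kernel whose consecutive eigenvalues have bounded ratios.
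\end{abstract}

{\small\noindent\textbf{keywords} statistical learning theory, regularized least squares regression, leave-one-out error, Gaussian kernel, RKHS}

\section{Introduction}

Suppose we observe iid data $Z=(\x_i,y_i)_{i=1,..,N}$ with $y_i=f_\E(\x_i)+\eps_i$. The positions lie in a cube, sphere or torus $\X$, and have a density bounded above and below by positive constants. The noise is independent of the position, and has mean zero, positive variance and a finite fourth moment. The target $f_\E$ belongs to an infinite-dimensional Reproducing Kernel Hilbert Space (RKHS) $\H$ whose kernel $K$ is $C^\infty$. These assumptions hold throughout. We estimate $f_\E$ by
\begin{equation}\label{rls}
f_{Z,\lambda}:=\mathop{\mathrm{argmin}}_{u\in\H}\;\frac1N\sum_{i=1}^N(u(\x_i)-y_i)^2+\lambda\|u\|_\H^2 .
\end{equation}

Rudin \cite{Rudin} calls such an algorithm `stable' when its output converges to the target in the norm of $\H$. Her Theorem 1 gives this for every $f_\E\in\H$, along any deterministic sequence with $\lambda_N\to0$ and $N\lambda_N^3\to\infty$. Weaker conditions and rates of convergence have been found since (\cite{SZ}, \cite{FS}). She also remarks that practitioners tend to select $\lambda$ from the data, for instance by the leave-one-out error. We ask whether the algorithm is still stable when it is used in that way.

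Cross-validation and its relatives are well understood as tools for prediction (\cite{CW}, \cite{Li}, \cite{Kneip}, \cite{MS}), including for the periodic Gaussian kernel \cite{LB}. Those results do not control the norm of $\H$. The work closest to ours is on inverse problems. Wahba and Wang \cite{WW} and Lukas \cite{Lukas} study when the minimizer of an \textit{expected} prediction criterion is also good in a stronger norm. Li and Werner \cite{LW} obtain strong-norm rates for the minimizer of an unbiased risk estimate, and Jahn \cite{Jahn} treats generalized cross-validation for one integral equation. These results concern eigenvalues that decay like a power, which excludes smooth kernels. Lucka et al.\ \cite{Lucka} report experiments in which risk estimates select far too small a parameter. We know of no earlier necessary and sufficient condition for stability under leave-one-out tuning, and of no earlier answer for the Gaussian kernel.

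Let $\mu_1\geq\mu_2\geq\cdots>0$ be the eigenvalues of $K$ with respect to the law of $\x$. Our condition compares
\[
A(\lambda):=\sum_j\frac{\mu_j}{(\mu_j+\lambda)^2}\qquad\text{and}\qquad
B(\lambda):=\int_\lambda^\infty\sum_j\frac{\mu_j^2}{(\mu_j+t)^3}\,\frac{dt}{t}.
\]
Roughly, $A(\lambda)/N$ is the squared norm of the noise that is fitted at level $\lambda$. When the spectrum has no large gaps, $B(\lambda)/N$ is the squared norm of the smallest target for which $\lambda$ predicts better than all larger values. If $A\gg B$, a tiny change in the target can make the algorithm fit a large amount of noise. A large gap in the spectrum causes a second kind of failure. Like Akaike's criterion \cite{Shibata}, leave-one-out overfits slightly with positive probability, and overfitting across a gap is expensive in $\H$.

\noindent\hrulefill\\
\noindent\textbf{Main Algorithm} (Leave-One-Out Tuning):\\
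Fix $\alpha>1$ and let $\Lambda_N=[N^{-\alpha},1]$. Let $f^{(i)}_{Z,\lambda}$ be the minimizer in (\ref{rls}) when the $i$th term of the sum is deleted. Output $\hat f_N:=f_{Z,\hat\lambda}$, where $\hat\lambda$ is any measurable choice of minimizer over $\Lambda_N$ of
\[
\CV(\lambda):=\sum_{i=1}^N\big(y_i-f^{(i)}_{Z,\lambda}(\x_i)\big)^2 .
\]
\noindent\hrulefill\\

\noindent\underline{def}\;\; Fix the kernel and the laws of $\x$ and $\eps$. The \textit{Main Algorithm} is \textit{stable} if $\|\hat f_N-f_\E\|_\H\to0$ in probability for every $f_\E\in\H$. It is \textit{$p$-unstable} if, for all $f_\E$ in a dense $G_\delta$ subset of $\H$,
\[
\limsup_{N\to\infty}P\{\|\hat f_N-f_\E\|_\H>R\}\geq p\quad\text{for every }R>0 .
\]

\noindent\hrulefill
\begin{theorem}
\textbf{(a)} Suppose $\sup_j\mu_j/\mu_{j+1}<\infty$. If $A/B$ is bounded on $(0,1]$, the Main Algorithm is stable. Otherwise it is $1$-unstable.

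\noindent\textbf{(b)} Suppose $\liminf_{k\to\infty}\sum_{j\leq k}\sqrt{\mu_{k+1}/\mu_j}=0$. Then the Main Algorithm is $p_0$-unstable, where $p_0>0$ is an absolute constant.
\end{theorem}
\noindent\hrulefill
\begin{theorem}
Let $\gamma>0$ be arbitrary.

\noindent\textbf{(a)} Let $K(\x,\x')=e^{-\gamma|\x-\x'|^2}$ on the cube $[-1,1]^d$ or on the sphere $S^d\subset\R^{d+1}$. The Main Algorithm is stable for $d\geq2$, and $p_0$-unstable for $d=1$.

\noindent\textbf{(b)} Let $K(\x,\x')=\sum_{\mathbf k\in\Z^d}e^{-\gamma|\x-\x'+2\pi\mathbf k|^2}$ on the torus $\R^d/2\pi\Z^d$. The Main Algorithm is stable for $d\geq5$, $1$-unstable for $d=3,4$, and $p_0$-unstable for $d=1,2$.
\end{theorem}
\noindent\hrulefill\\

Section 2 collects notation and standard facts. Theorem 1 is proved in Section 3, and Theorem 2 in Section 4.

\section{The RKHS and Its Spectrum}

We write $c,C$ for positive constants, and $\asymp$ for equality up to such factors. Rescaling the labels does not change the minimizers of $\CV$, so we take $\E\eps^2=1$. We abbreviate $f_\E$ to $f$, and $K(\x,\cdot)$ to $K_\x$.

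Let $T=\E\,K_\x\otimes K_\x$ and $\hat T=\frac1N\sum_iK_{\x_i}\otimes K_{\x_i}$, as operators on $\H$. Since $(Tu,u)_\H=\E u(\x)^2$ and the law of $\x$ has full support, $T$ is injective. Take an orthonormal basis of $\H$ with $T\psi_j=\mu_j\psi_j$. The functions $\phi_j=\psi_j/\sqrt{\mu_j}$ are orthonormal in $L^2$ of the law of $\x$. Write $f=\sum f_j\psi_j$, and put
\[
s_j(\lambda)=\frac{\mu_j}{\mu_j+\lambda},\qquad\theta_j=\sqrt{N\mu_j}\,f_j,\qquad g_j=\frac1{\sqrt N}\sum_i\eps_i\phi_j(\x_i).
\]
The $g_j$ are uncorrelated, with mean $0$ and variance $1$. We use the following functions of $\lambda$:
\begin{gather*}
a=\sum s_j(1-s_j),\qquad b=\sum s_j^2(1-s_j),\qquad w=\max_js_j^2(1-s_j),\\
V=\sum s_j^2,\qquad\beta=\sum(1-s_j)^2\theta_j^2 .
\end{gather*}
From $\lambda s_j'=-s_j(1-s_j)$ and $\mu_j(1-s_j)=\lambda s_j$ we get
\begin{gather}
A=\frac a\lambda,\quad-\lambda V'=2b,\quad B(\lambda)=\int_\lambda^\infty\frac{b(t)}{t^2}dt=\frac12\int_\lambda^\infty\frac{V(\lambda)-V(t)}{t^2}dt,\label{AB}\\
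\beta\leq N\lambda\|f\|_\H^2,\quad\lambda\beta'=2\sum s_j(1-s_j)^2\theta_j^2=2N\lambda\sum s_j^2(1-s_j)f_j^2.\label{beta}
\end{gather}
Since $b(t)\asymp b(\lambda)$ for $t\in[\lambda,2\lambda]$, we have $B\geq cb/\lambda$. Thus $a\leq Cb$ implies $A\leq CB$. If the ratios $\mu_j/\mu_{j+1}$ are bounded, every $\lambda\in(0,1]$ is within a constant factor of an eigenvalue, and so $a\geq b\geq c$ on $(0,1]$.

Because $K$ is smooth, $\H$ embeds in $C^m(\X)$ for every $m$. The Gagliardo--Nirenberg inequality then gives $\|u\|_\infty\leq C_\eta\|u\|_{L^2}^{1-\eta}\|u\|_\H^\eta$ for every $\eta\in(0,1)$. Hence
\[
\sum_js_j(\lambda)\phi_j(\x)^2=(K_\x,(T+\lambda)^{-1}K_\x)_\H=\sup_{u\neq0}\frac{u(\x)^2}{\|u\|_{L^2}^2+\lambda\|u\|_\H^2}\leq C_\eta\lambda^{-\eta}.
\]
Integrating this at $\lambda=\mu_j$ gives $j/2\leq C_\eta\mu_j^{-\eta}$, so $\mu_j$ decays faster than any power of $j$. Also $\sqrt{s_j}\leq(\mu_j/\lambda)^\eta$ for $\eta\leq1/2$. With $\lambda_*=N^{-\alpha}$ and $s_j^*=s_j(\lambda_*)$, it follows that
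\[
D:=1+\sup_\x\sum_js_j^*\phi_j(\x)^2+\sum_j\sqrt{s_j^*}=N^{o(1)} .
\]
In particular $a$, $V$ and $\sum s_j$ are at most $D$ on $\Lambda_N$.

Let $\zeta=\frac1N\sum\eps_iK_{\x_i}$. The error of (\ref{rls}) is $\Delta:=f_{Z,\lambda}-f=(\hat T+\lambda)^{-1}(\zeta-\lambda f)$. We compare it with
\[
\Delta^0:=(T+\lambda)^{-1}(\zeta-\lambda f)=\underbrace{\sum_j\frac{s_jg_j}{\sqrt{N\mu_j}}\psi_j}_{\text{variance}}-\underbrace{\sum_j(1-s_j)f_j\psi_j}_{\text{bias}} .
\]
The squared norm of the variance term is
\[
W(\lambda)=\frac1N\sum_j\frac{\mu_jg_j^2}{(\mu_j+\lambda)^2}=\frac1{N\lambda}\sum_js_j(1-s_j)g_j^2 .
\]
It has mean $A(\lambda)/N$, and $L^{-2}W(\lambda)\leq W(L\lambda)\leq W(\lambda)$ for $L\geq1$. The norm $\|f_{Z,\lambda}\|_\H$ is also non-increasing in $\lambda$.\\

\noindent\textbf{Leave-One-Out Identity} (Craven and Wahba, \cite{CW}) \textit{Let $e_i=y_i-f_{Z,\lambda}(\x_i)$ and $h_i=\frac1N(K_{\x_i},(\hat T+\lambda)^{-1}K_{\x_i})_\H$. Then $\CV(\lambda)=\sum_ie_i^2/(1-h_i)^2$.}

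\section{Proof of Theorem 1}

Differences of order $1$ in $\CV$ can decide stability, although $\CV$ itself has order $N$. We first show that, to this accuracy, it can be replaced by the Mallows-type criterion
\[
U(\lambda):=\sum_j\big[(1-s_j)^2(\theta_j+g_j)^2-g_j^2+2s_j\big]=\beta(\lambda)+V(\lambda)+M(\lambda),
\]
whose random part is $M=\sum_j\big[2(1-s_j)^2\theta_jg_j-(2s_j-s_j^2)(g_j^2-1)\big]$.\\

\noindent\textbf{Lemma 1.1.} \textit{There are events $\Omega_N$ with $P(\Omega_N)\to1$ on which the following hold, uniformly for $\lambda\in\Lambda_N$ and for $f$ in any bounded subset of $\H$:}
\begin{description}
\item[(i)] $|\CV(\lambda)-\sum_i\eps_i^2-U(\lambda)|\leq N^{-1/2+o(1)}(1+\beta(\lambda))$;
\item[(ii)] $|U(\lambda)-\beta(\lambda)|\leq\frac12\beta(\lambda)+N^{o(1)}$;
\item[(iii)] $\|\Delta-\Delta^0\|_\H=o(1)$, \textit{provided} $\lambda\geq N^{-3/2}$.
\end{description}

\begin{proof}
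Put $J=(T+\lambda_*)^{-1/2}$ and $\|u\|_*^2=((T+\lambda_*)u,u)_\H$. Let
\[
\xi=\|J(\hat T-T)J\|,\qquad G=\sum s_j^*g_j^2=N\|J\zeta\|_\H^2,\qquad\chi_j=\frac1N\sum_i\eps_i^2\phi_j(\x_i)^2 .
\]
We have $\E G\leq D$. Since $\|JK_\x\|_\H^2\leq D$, bounding $\xi$ by the Hilbert--Schmidt norm gives $\E\xi^2\leq D^2/N$. Since $s_j^*\phi_j^2\leq D$, we have $s_j^*\E|\chi_j-1|\leq C(s_j^*D/N)^{1/2}$. Set $D'=D\log N$, and let $\Omega_N$ be the event
\[
\xi\leq\frac{D'}{\sqrt N},\qquad G\leq D',\qquad\sum s_j^*|\chi_j-1|\leq\frac{D'^2}{\sqrt N},\qquad\sum\eps_i^2\leq2N .
\]
By Markov's inequality and the law of large numbers, $P(\Omega_N)\to1$. We work on $\Omega_N$, with $N$ so large that $\xi\leq1/2$. Note that
\begin{equation}\label{order}
(1-\xi)(T+\lambda)\leq\hat T+\lambda\leq(1+\xi)(T+\lambda).
\end{equation}

The expansion of $\Delta^0$ gives
\[
N\|\Delta^0\|_*^2\leq2G+2\beta+2N\lambda_*\|f\|_\H^2\leq N^{o(1)}(1+\beta).
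\]
The difference $u=\Delta-\Delta^0$ solves $(\hat T+\lambda)u=(T-\hat T)\Delta^0$. Pairing with $u$ and using (\ref{order}), we get $\frac12((T+\lambda)u,u)_\H\leq\xi\|\Delta^0\|_*\|u\|_*$. Therefore
\begin{equation}\label{diff}
\max\{\|u\|_*^2,\lambda\|u\|_\H^2\}\leq((T+\lambda)u,u)_\H\leq4\xi^2\|\Delta^0\|_*^2 .
\end{equation}
With (\ref{beta}) this gives $\|u\|_\H^2\leq N^{-1+o(1)}(1+1/(N\lambda))$, which proves (iii).

For (i), call a quantity negligible if its absolute value is at most $N^{-1/2+o(1)}(1+\beta)$. Since $e_i=\eps_i-\Delta(\x_i)$,
\[
\sum e_i^2-\sum\eps_i^2=N(\hat T\Delta,\Delta)_\H-2N(\zeta,\Delta)_\H .
\]
By (\ref{diff}), replacing $\hat T,\Delta$ by $T,\Delta^0$ changes the right side by at most $C\xi(N\|\Delta^0\|_*^2+G)$, which is negligible. After the replacement it equals $U-2\sum s_j$.

By (\ref{order}), $h_i=(1+O(\xi))\frac1N\sum_js_j\phi_j(\x_i)^2\leq2D/N$. The Leave-One-Out Identity thus reads
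\[
\CV=\sum e_i^2+2(1+O(D/N))\sum h_ie_i^2 .
\]
Let $S=\sum\Delta(\x_i)^2\leq CN\|\Delta^0\|_*^2$. Then $|\sum h_i(e_i^2-\eps_i^2)|\leq\frac{2D}N(2\sqrt{2NS}+S)$ is negligible. Also $\sum h_i\eps_i^2=(1+O(\xi))\sum s_j\chi_j$ differs negligibly from $\sum s_j$. This proves (i).

Finally, $1/s_j^*=1+\lambda_*/\mu_j$, so Cauchy--Schwarz gives $|\sum(1-s_j)^2\theta_jg_j|^2\leq G(\beta+\|f\|_\H^2)$. The other terms of $U-\beta$ total at most $2G+2D$ in absolute value. This proves (ii).\qed
\end{proof}

\noindent\textbf{Lemma 1.2.} \textit{Let $Q=\sum z_j(g_j^2-1)$, with deterministic coefficients $|z_j|\leq\kappa s_j^*$. Then
\[
\E Q^2\leq2\|z\|_{\ell_2}^2+C\kappa^2D^2/N .
\]
There are absolute constants $\kappa_0,p_0\in(0,1)$ such that, if $\kappa\leq2$ and $\|z\|_{\ell_2}$ stays bounded away from $0$, then $P\{Q\geq\kappa_0\|z\|_{\ell_2}\}\geq p_0$ for all large $N$.}

\begin{proof}
The kernel $k(\x,\x')=\sum z_j\phi_j(\x)\phi_j(\x')$ is bounded by $\kappa D$. We can write $Q$ as the sum of $Q_0=\frac1N\sum_{i\neq l}\eps_i\eps_lk(\x_i,\x_l)$ and a centered diagonal part. The diagonal part is uncorrelated with $Q_0$ and has variance at most $C\kappa^2D^2/N$. Since $\E Q_0^2=2(1-\frac1N)\|z\|_{\ell_2}^2$, the first claim follows.

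In the expansion of $\E Q_0^4$, a term vanishes unless each of its indices occurs at least twice. Terms with at most three distinct indices contribute $O(D^4/N)$ in total. Each remaining term equals $N^{-4}\sum z_j^4$ or $N^{-4}(\sum z_j^2)^2$. So $Y=Q_0/(\E Q_0^2)^{1/2}$ satisfies $\E Y^4\leq C_0$ for large $N$, with $C_0$ absolute. Since $\E Y=0$, H\"older's inequality gives $\E Y_+=\frac12\E|Y|\geq\frac12C_0^{-1/2}$. The Paley--Zygmund inequality gives $P\{Y\geq\frac14C_0^{-1/2}\}\geq1/(16C_0)$. The diagonal part tends to $0$ in probability, so the second claim follows.\qed
\end{proof}

The next lemma is a second-moment version of the maximal inequalities used for ordered smoothers \cite{Kneip}.\\

\noindent\textbf{Lemma 1.3.} \textit{Fix a deterministic $t\in\Lambda_N$, and let
\[
\tau(\lambda)=|V(\lambda)-V(t)|+|\beta(\lambda)-\beta(t)|+|\log(\lambda/t)| .
\]
For $\eta>0$ and $R\geq1$, with probability at least $1-C\eta^{-2}R^{-1/2}$,
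\[
|M(\lambda)-M(t)|\leq\eta\max\{\tau(\lambda),R\}\quad\text{for all }\lambda\in\Lambda_N .
\]
The constant $C$ does not depend on $N$, $t$ or $f$.}

\begin{proof}
Let $z_j=(1-s_j(\lambda))^2-(1-s_j(t))^2$, so that $M(\lambda)-M(t)=\sum z_j(2\theta_jg_j+g_j^2-1)$. We have $|z_j|\leq2s_j^*$, $\sum z_j^2\theta_j^2\leq|\beta(\lambda)-\beta(t)|$ and $\sum z_j^2\leq4|V(\lambda)-V(t)|$. By Lemma 1.2,
\[
\E(M(\lambda)-M(t))^2\leq C(\tau+1).
\]
The derivative $\lambda M'$ has the same form, with $z_j=2s_j(1-s_j)^2$. Hence $\E(\lambda M')^2\leq C(\lambda\beta'+2b+1)=C|\lambda\tau'|$. Since $|\lambda\tau'|\geq1$, we get $\E(dM/d\tau)^2\leq C$ on each side of $t$. Integrating the derivative of $(M-M(t))^2$ and using Cauchy--Schwarz,
\[
\E\sup_{\tau(\lambda)\leq R}(M(\lambda)-M(t))^2\leq CR^{3/2}.
\]
So the probability that $|M-M(t)|$ exceeds $\eta2^mR$ somewhere on $\{\tau\leq2^{m+1}R\}$ is at most $C\eta^{-2}(2^mR)^{-1/2}$. Sum over $m\geq0$.\qed
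\end{proof}

The following lemma contains the stable half of Theorem 1(a). Its second alternative will be used for spheres.\\

\noindent\textbf{Lemma 1.4.} \textit{Suppose that $b\geq c$ on $(0,1]$, and that either $A\leq CB$ on $(0,1]$ or $wa\leq Cb$ on $(0,1]$. Then the Main Algorithm is stable.}

\begin{proof}
Fix $f\in\H$. We bound the two parts of $\Delta^0$ at $\hat\lambda$.

\medskip\noindent\textbf{Bias Term} We have $\CV(\hat\lambda)\leq\CV(1/N)$ and $\beta(1/N)\leq\|f\|_\H^2$. By Lemma 1.1(i) and (ii), $\beta(\hat\lambda)\leq N^{o(1)}$ on $\Omega_N$. On that event, dominated convergence gives
\[
\sum_j(1-s_j(\hat\lambda))^2f_j^2\leq\sum_j\min\{f_j^2,N^{-1+o(1)}/\mu_j\}\longrightarrow0 .
\]

\noindent\textbf{Variance Term} Fix $\delta>0$ and define $\lambda_0$ by $A(\lambda_0)=\delta N$. For large $N$ we have $c\leq a(\lambda_0)=\delta N\lambda_0$, so $\lambda_0\in\Lambda_N$. Then $a(\lambda_0)\leq D$, so $\lambda_0=N^{-1+o(1)}$. We claim that for large $N$ there is a deterministic $t\in[\lambda_0,1]$ with $\beta(t)\leq N^{o(1)}$ and
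\begin{equation}\label{anchor}
\beta(t)-\beta(\lambda)\leq\tfrac12(V(\lambda)-V(t))\quad\text{for all }\lambda\leq\lambda_0 .
\end{equation}

Suppose first that $A\leq CB$, and let $t_0=N^{-1/2}$. Then
\[
\int_0^{t_0}\frac{\beta(t)}{t^2}dt=N\sum_j\frac{t_0}{\mu_j+t_0}f_j^2=o(N),
\]
whereas by (\ref{AB}),
\[
\int_{\lambda_0}^{t_0}\frac{V(\lambda_0)-V(t)}{t^2}dt\geq2B(\lambda_0)-\frac D{t_0}\geq c\delta N .
\]
So some $t\in[\lambda_0,t_0]$ has $\beta(t)\leq\frac12(V(\lambda_0)-V(t))\leq D$, and the claim follows.

Suppose instead that $wa\leq Cb$. For fixed $j$ and any $k$, the upper limit of $s_j^2(1-s_j)/w$ as $\lambda\to0$ is at most $\mu_k/\mu_j$, so this ratio tends to $0$. By (\ref{beta}) and dominated convergence, $\lambda\beta'=o(N\lambda w)$ as $\lambda\to0$. For $\lambda\leq\lambda_0$ we have $N\lambda\leq a(\lambda)/\delta$. Hence $\lambda\beta'\leq b=-\lambda V'/2$ on $(0,\lambda_0]$ for large $N$, and $t=\lambda_0$ proves the claim.

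Now let $\lambda\in[\lambda_*,\lambda_0]$ and $v=V(\lambda)-V(t)$. Since $b\geq c$, (\ref{anchor}) gives $\tau(\lambda)\leq C_1v$, with $C_1\geq1$ independent of $\delta$. Apply Lemma 1.3 with $\eta=1/(4C_1)$. With probability at least $1-CR^{-1/2}$, all such $\lambda$ satisfy
\[
U(\lambda)-U(t)\geq\frac v2-\frac{\max\{v,R\}}4 .
\]
The error in Lemma 1.1(i) is $o(1)$ on $[\lambda_*,t]$. So no such $\lambda$ with $v\geq R$ minimizes $\CV$. Since $\log(t/\lambda)\leq C_1v$, we conclude that
\[
\hat\lambda\geq\lambda_1:=e^{-C_1R}\lambda_0\quad\text{with probability at least }1-CR^{-1/2}-o(1).
\]
In that case $W(\hat\lambda)\leq W(\lambda_1)$, and Lemma 1.1(iii) applies at $\hat\lambda$. Moreover $\E W(\lambda_1)\leq e^{2C_1R}\delta$. For every $\epsilon>0$, Markov's inequality gives
\[
\limsup_NP\{\|\hat f_N-f\|_\H>2\epsilon\}\leq CR^{-1/2}+e^{2C_1R}\delta/\epsilon^2 .
\]
Let $\delta\to0$, and then $R\to\infty$.\qed
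\end{proof}

To prove instability, it is enough to use targets that change with $N$.\\

\noindent\underline{def}\;\; $\Psi_N(f)$ is the least value of $\|f_{Z,\lambda}\|_\H$ over the minimizers $\lambda\in\Lambda_N$ of $\CV$, when the target is $f$.\\

\noindent\textbf{Lemma 1.5.} \textit{Suppose that for each finite linear combination $f^0$ of the $\psi_j$ there are a sequence of sample sizes $N\to\infty$ and targets $f^N\to f^0$ in $\H$, along which $\liminf P\{\Psi_N(f^N)>R\}\geq p$ for every $R$. Then the Main Algorithm is $p$-unstable.}

\begin{proof}
Fix the positions and the noise. Both $\CV$ and $\|f_{Z,\lambda}\|_\H$ are continuous in $(f,\lambda)$, and $\Lambda_N$ is compact, so $\Psi_N$ is lower semicontinuous in $f$. By Fatou's lemma, the set
\[
O_R=\bigcup_{N\geq R}\big\{f:P\{\Psi_N(f)>R\}>p-1/R\big\}
\]
is open. It is dense by hypothesis. By Baire's theorem $\bigcap_{R=1}^\infty O_R$ is a dense $G_\delta$ set. Its elements have the required property, because $\|\hat f_N\|_\H\geq\Psi_N(f)$.\qed
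\end{proof}

In both constructions below, we obtain $f=f^N$ from $f^0$ by increasing some of the squares $f_j^2$ while keeping the signs of the coefficients. Then $\|f-f^0\|_\H^2$ is at most the total increase.\\

\noindent\textbf{Instability in Part (a)} The eigenvalue ratios are bounded, and there is a sequence $t\to0$ along which $L:=(A(t)/B(t))^{1/3}\to\infty$. Take $N=\lceil L^2B(t)\rceil$. Since $tB(t)\geq c$, we eventually have $t\geq1/N$ and $A(t)/N\geq L/2$. In particular $a(t)\to\infty$ and $Nt\leq a(t)\leq D$.

For each $t_m=2^mt\leq1$, $m\geq0$, choose $j$ with $\mu_j\asymp t_m$, and increase $f_j^2$ by $C_2Lb(t_m)/(Nt_m)$. By (\ref{AB}), the total increase is at most $CLB(t)/N\to0$. If $C_2$ is a large enough constant, (\ref{beta}) gives
\[
\lambda\beta'(\lambda)\geq Lb(\lambda)\geq cL\quad\text{on }[t,1].
\]
For $\lambda\in[t,1]$ put $v(\lambda)=\beta(\lambda)-\beta(t)$. Then $V(t)-V(\lambda)\leq2v/L$, and $\tau\leq2v$ for large $L$. Also $v(2t)\to\infty$. Apply Lemma 1.3 with $\eta=1/8$ and $R=v(2t)$. With probability tending to $1$,
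\[
U(\lambda)-U(t)\geq v(\lambda)/2\quad\text{for all }\lambda\in[2t,1].
\]
Since $\beta(t)\leq CD$, Lemma 1.1(i) shows that all minimizers of $\CV$ then lie below $2t$.

By Lemma 1.2, $NtW(t)$ has mean $a(t)\to\infty$ and variance at most $2a(t)+o(1)$. So with probability tending to $1$,
\[
W(2t)\geq W(t)/4\geq A(t)/(8N)\geq L/16 .
\]
By Lemma 1.1(iii), $\Psi_N(f)\geq\|f_{Z,2t}\|_\H\geq\sqrt{W(2t)}-\|f\|_\H-o(1)$, which tends to infinity. Lemma 1.5 applies with $p=1$.\\

\noindent\textbf{Instability in Part (b)} Put $S=\sum_{j\leq k}\mu_j^{-1/2}$, and let $k\to\infty$ along a sequence with $S^2\mu_{k+1}\to0$. Let $L\to\infty$ so slowly that $L^4S^2\mu_{k+1}\to0$ and $L\leq\log(1/\mu_{k+1})$. Take $N=\lceil1/(L^3\mu_{k+1})\rceil$, so that $\mu_{k+1}=N^{-1+o(1)}$.

For each $j\leq k$, increase $f_j^2$ by $LS/(N\sqrt{\mu_j})$. The total increase is $LS^2/N\to0$. For large $k$,
\[
\sum_{j\leq k}\theta_j^{-2}\leq1/L,\qquad\theta_j=0\text{ for }j>k .
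\]
Let $\epsilon=\kappa_0/2$, and define $t\geq\mu_{k+1}$ by $\sum_{j>k}s_j(t)^2=\epsilon^2$. Then
\begin{equation}\label{tt}
\epsilon^2\leq\frac{\mu_{k+1}}t\sum_{j>k}s_j(t)\leq\frac{\mu_{k+1}D}t ,
\end{equation}
so $t=N^{-1+o(1)}$ and $\beta(t)\leq N^{o(1)}$. Split $U=U_1+U_2$ into the sums over $j\leq k$ and $j>k$.

With probability at least $1-4/L$ we have $|g_j|\leq|\theta_j|/2$ for all $j\leq k$. For $\lambda\geq t$, let $z_j=s_j(t)-s_j(\lambda)\geq0$, and note that $(1-s_j(\lambda))^2-(1-s_j(t))^2\geq z_j^2$. On this event,
\[
U_1(\lambda)-U_1(t)\geq\frac{\beta(\lambda)-\beta(t)}8+\sum_{j\leq k}\Big(\frac{z_j^2\theta_j^2}8-2z_j\Big)\geq\frac{\beta(\lambda)-\beta(t)}8-\frac8L .
\]

Next, $U_2(\lambda)\geq-2\sum_{j>k}s_j(\lambda)(g_j^2-1)$. For $j>k$ we have $s_j(\lambda)\leq\mu_j/\lambda\leq(2t/\lambda)s_j(t)$. So Lemma 1.2 gives
\[
\E\sup_{\lambda\geq Lt}\Big|\sum_{j>k}s_j(g_j^2-1)\Big|\leq\int_{Lt}^\infty\E\Big|\sum_{j>k}s_j(1-s_j)(g_j^2-1)\Big|\frac{d\lambda}\lambda\leq\frac CL .
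\]
On the other hand $U_2(t)=\epsilon^2-Q$, where $Q=\sum_{j>k}(2s_j(t)-s_j(t)^2)(g_j^2-1)$. The coefficients of $Q$ have $\ell_2$ norm at least $\epsilon$. By Lemma 1.2, $Q\geq\kappa_0\epsilon=2\epsilon^2$ with probability at least $p_0$.

Hence, with probability at least $p_0-o(1)$, we have $Q>0$ and
\[
U(\lambda)-U(t)\geq\frac{\epsilon^2}2+\frac{\beta(\lambda)-\beta(t)}8\quad\text{for all }\lambda\geq Lt .
\]
By Lemma 1.1(i), all minimizers of $\CV$ then lie below $Lt$. For $s\leq1/2$ we have $s(1-s)\geq\frac14(2s-s^2)\geq\frac14s$. Together with $Q>0$ and (\ref{tt}), this gives
\[
W(Lt)\geq\frac{W(t)}{L^2}\geq\frac1{4L^2Nt}\sum_{j>k}s_j(t)\geq\frac{\epsilon^2}{4L^2N\mu_{k+1}}\geq cL .
\]
As before, $\Psi_N(f)\geq\sqrt{W(Lt)}-\|f\|_\H-o(1)\to\infty$ on these events. Lemma 1.5 applies with $p=p_0$, and the proof of Theorem 1 is complete.\qed

\section{Proof of Theorem 2}

If each eigenvalue is multiplied by a factor between two positive constants, then $a,b,w,A,B$ and the ordered eigenvalues change by bounded factors. The hypotheses of Theorem 1 and Lemma 1.4 are therefore unaffected. By the min--max principle, a change of density is a perturbation of this kind. So we may take $\x$ uniform, and we need the eigenvalues only up to constants.

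The factorial decay in the next lemma is classical (see \cite{Widom}). We include a proof because logarithmic asymptotics would not be enough here.\\

\noindent\textbf{Lemma 2.1.} \textit{The eigenvalues $\nu_0\geq\nu_1\geq\cdots$ of $e^{-\gamma(x-x')^2}$ on $[-1,1]$ satisfy $\nu_n\asymp\rho^n/n!$, where $\rho=\gamma/2$.}

\begin{proof}
Removing the factors $e^{-\gamma x^2}$ and $e^{-\gamma x'^2}$ amounts to a change of density. So we may use the kernel $e^{4\rho xx'}$, whose RKHS has the norm $\|\sum u_mx^m\|^2=\sum u_m^2\,m!/(4\rho)^m$.

For the upper bound, let $m\geq n\geq1$ and $h=\lfloor(m-n)/2\rfloor$. The expansion $\cos^m\vartheta=2^{-m}\sum_l\binom ml\cos((m-2l)\vartheta)$ shows that $x^m$ is within
\[
2^{1-m}\sum_{l\leq h}\binom ml\leq2^{1-m}(em/h)^h
\]
of a polynomial of degree less than $n$, uniformly on $[-1,1]$. (The last power is $1$ if $h=0$.) Now $\sqrt{\nu_n}$ is the Kolmogorov $n$-width in $L^2$ of the unit ball of the RKHS. By Cauchy--Schwarz and the inequality $m!/n!\geq(m/e)^{m-n}$,
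\[
\nu_n\leq C\sum_{m\geq n}\frac{\rho^m}{m!}\Big(\frac{em}h\Big)^{2h}\leq C\frac{\rho^n}{n!}\sum_{m\geq n}(e\rho)^{m-n}\Big(\frac eh\Big)^{2h}\leq C\frac{\rho^n}{n!}.
\]

For the lower bound, let $P_k$ be the $L^2$-normalized Legendre polynomial. Its leading coefficient is at most $C2^k$. The ratio of its coefficient of $x^{k-2l}$ to the leading one has absolute value
\[
\frac{k!/(k-2l)!}{2^l\,l!\,(2k-1)(2k-3)\cdots(2k-2l+1)}\leq\frac{\sqrt{k!/(k-2l)!}}{2^l\,l!}.
\]
Hence $\|P_k\|^2\leq Ck!\rho^{-k}\sum_l(2\rho)^{2l}/l!^2\leq Ck!\rho^{-k}$. Every polynomial $u$ of degree at most $n$ therefore satisfies $\|u\|^2\leq\|u\|_{L^2}^2\sum_{k\leq n}\|P_k\|^2\leq Cn!\rho^{-n}\|u\|_{L^2}^2$. The min--max principle finishes the proof.\qed
\end{proof}

The gaps in this sequence disappear when we take products of two terms.\\

\noindent\textbf{Lemma 2.2.} \textit{Let $\mu_{ij}=\rho^{i+j}/(i!\,j!)$ for $i,j\geq0$. For all small $\lambda$,}
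\[
\sum_{\mu_{ij}<\lambda}\mu_{ij}\leq C\lambda\cdot\#\{(i,j):\lambda\leq\mu_{ij}\leq2\lambda\}.
\]

\begin{proof}
Call the set of terms with $i+j=n$ row $n$. Each row is symmetric. Its largest term $m_n$ is at $i_0=\lceil n/2\rceil$, and its smallest term is at least $2^{-n}m_n$. The $u$th step from $i_0$ towards $i=n$ lowers the logarithm of the term by
\[
\sigma_u=\log\frac{i_0+u}{n-i_0-u+1}\geq\frac un ,
\]
and $\sigma_u$ increases with $u$. So $u$ steps lower it by at least $u^2/(2n)$, and the row has sum at most $C\sqrt n\,m_n$.

Let $\ell_n=\log(m_n/\lambda)$, and let $n_0$ be the last $n$ with $\ell_n\geq0$. Then $n_0\to\infty$ as $\lambda\to0$. Since $m_n/m_{n+1}=(\lfloor n/2\rfloor+1)/\rho$,
\begin{equation}\label{ell}
c\,r\log n_0\leq\ell_{n_0-r}\leq C(r+1)\log n_0\qquad(0\leq r\leq n_0).
\end{equation}

If $n$ is large and $0\leq\ell_n\leq n/100$, row $n$ falls below $\lambda$ at a step $u\leq n/6$. There $\sigma_u\leq\log2$, so the row has a term in $[\lambda,2\lambda]$. By (\ref{ell}), the count in the lemma is at least $cn_0/\log n_0$.

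It remains to bound the sum by $C\lambda n_0/\log n_0$. Suppose $\ell_n>0$ and row $n$ first falls below $\lambda$ at step $u$. Then $u\sigma_u>\ell_n$, so $\sigma_u^2\geq\ell_n/n$. Comparing with a geometric series, the terms of the row below $\lambda$ total at most $2\lambda(1+\sqrt{n/\ell_n})$. There are no such terms if $\ell_n>n\log2$. By (\ref{ell}), the rows $n<n_0$ contribute at most
\[
C\lambda\sum_{1\leq r\leq Cn_0/\log n_0}\Big(1+\sqrt{\frac{n_0}{r\log n_0}}\Big)\leq C\lambda\frac{n_0}{\log n_0}.
\]
Row $n_0$ contributes at most $C\lambda\sqrt{n_0}$: use the geometric bound if $\ell_{n_0}\geq1$, and the whole row sum otherwise. The rows $n>n_0$ contribute at most $C\sum_{n>n_0}\sqrt n\,m_n\leq C\lambda\sqrt{n_0}$.\qed
\end{proof}

\noindent\textbf{The Cube} For $d=1$, Lemma 2.1 gives $\sum_{j\leq k}\sqrt{\mu_{k+1}/\mu_j}\asymp k^{-1/2}$, so Theorem 1(b) applies.

For $d=2$ the eigenvalues are the $\mu_{ij}$, up to constants. By Lemma 2.2 the interval $[\lambda,2\lambda]$ contains one of them for every small $\lambda$, so consecutive ratios are bounded. Also
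\[
a(\lambda)\leq2b(\lambda)+\sum_{\mu_{ij}<\lambda}\mu_{ij}/\lambda\leq Cb(\lambda).
\]
By continuity, $a\leq Cb$ holds on all of $(0,1]$.

Passing from $d$ to $d+1$ multiplies each eigenvalue by each of the numbers $\tilde\nu_n=\rho^n/n!$. The new spectrum contains the old one, so its consecutive ratios are bounded and $b_{d+1}\geq c$. We have $a_{d+1}(\lambda)=\sum_na_d(\lambda/\tilde\nu_n)$, and the same formula holds for $b$. By induction, the terms with $\tilde\nu_n\geq\lambda$ total at most $Cb_{d+1}(\lambda)$. The others total at most $C\sum_{\tilde\nu_n<\lambda}\tilde\nu_n/\lambda\leq C$. Thus $a\leq Cb$ for every $d\geq2$, and Theorem 1(a) gives stability.\\

\noindent\textbf{The Sphere} On the spherical harmonics of degree $n$, the eigenvalue $\nu_n$ is a constant multiple of the Bessel function $I_{n+(d-1)/2}(2\gamma)$ \cite{MNY}. So $\nu_n$ is decreasing, $\nu_{n+1}/\nu_n\asymp1/n$, and the multiplicity is $\asymp n^{d-1}$. For $d=1$, Theorem 1(b) applies as before.

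Let $d\geq2$ and $\nu_{n+1}\leq\lambda\leq\nu_n$. Put $x=\lambda/\nu_n$ and $y=\nu_{n+1}/\lambda$. Then
\[
a\leq Cn^{d-1},\qquad w\leq x+y^2,\qquad b\geq cn^{d-1}(x+y^2).
\]
Hence $wa\leq Cb$. Since $x+y^2\geq(xy)^{2/3}\geq cn^{-2/3}$, we also have $b\geq c$. Lemma 1.4 gives stability.\\

\noindent\textbf{The Torus} By Poisson summation, the eigenvalues are proportional to $q^m$, where $q=e^{-1/(4\gamma)}$, with multiplicity $r(m)=\#\{\mathbf k\in\Z^d:|\mathbf k|^2=m\}$. We use three classical facts \cite{Grosswald}:
\begin{itemize}
\item for $d\leq2$, the set $\{m:r(m)>0\}$ has density zero;
\item for $d\geq3$, $r(m)>0$ for every positive $m\equiv1\pmod4$, so the eigenvalue ratios are bounded;
\item for $d\geq5$, $r(m)\asymp m^{d/2-1}$ for $m\geq1$.
\end{itemize}
For $d\geq5$ and $\lambda\asymp q^n$, both $a$ and $b$ are $\asymp n^{d/2-1}$, so Theorem 1(a) gives stability. For the other cases, put
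\[
F_n=\sum_{m\leq n}r(m)q^{(n-m)/2}.
\]

Let $d\leq2$. For $n$ with $r(n)>0$, let $n^+$ be the next such integer. At the gap between $q^n$ and $q^{n^+}$, the sum in Theorem 1(b) equals $\Gamma_n=q^{(n^+-n)/2}F_n$. Let $s=o(x)$ be the number of these $n$ in $[0,x]$. Their gaps $n^+-n$ total at least $x$, and $\sum_{n\leq x}F_n\leq C\sum_{m\leq x}r(m)\leq Cx$. By Jensen's inequality, the average of $\log\Gamma_n$ over these $n$ is at most
\[
-\frac{x}{2s}\log\frac1q+\log\frac{Cx}s\longrightarrow-\infty .
\]
So Theorem 1(b) applies.

Finally let $d=3$ or $4$. By Theorem 1(a), it suffices to show that $A\leq CB$ is impossible. Assume that it holds. Take $\lambda=q^n$ and put $E_n=\sum_{m>n}r(m)q^{m-n}$, so that $\lambda A(\lambda)\geq E_n/4$. An eigenvalue $\mu$ contributes to $\lambda B(\lambda)$ at most $(\lambda/\mu)(1+\log(\mu/\lambda))\leq C\sqrt{\lambda/\mu}$ if $\mu\geq\lambda$, and at most $(\mu/\lambda)^2$ otherwise. Thus for every $h\geq1$,
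\[
E_n\leq C\Big(F_n+\sum_{n<m\leq n+h}r(m)+q^hE_n\Big),
\]
with $C$ independent of $n$ and $h$. Fix $h$ with $Cq^h\leq1/2$. Then $q^{h+1}r(n+h+1)\leq E_n\leq C'F_{n+h}$. That is,
\begin{equation}\label{spike}
r(m)\leq C\sum_{l\geq1}q^{l/2}\,r(m-l)\quad\text{for all }m>h .
\end{equation}

We contradict (\ref{spike}) by averaging over residue classes. Let $\Pi$ be a product of distinct odd primes, and define
\[
\delta_\Pi(u)=\Pi^{1-d}\,\#\{\mathbf k\in(\Z/\Pi\Z)^d:|\mathbf k|^2\equiv u\}=\prod_{p\mid\Pi}\delta_p(u).
\]
Counting lattice points in a ball shows that the sum of $r(m)$ over $m\leq x$ with $m\equiv u\pmod\Pi$ is $(\omega_d\delta_\Pi(u)/\Pi+o(1))x^{d/2}$, where $\omega_d$ is the volume of the unit ball. Summing (\ref{spike}) over such $m$ and letting $x\to\infty$, we obtain
\begin{equation}\label{local}
\delta_\Pi(u)\leq C\sum_{l\geq1}q^{l/2}\,\delta_\Pi(u-l),
\end{equation}
with $C$ independent of $\Pi$ and $u$. The factors $\delta_p$ are known \cite[Theorems 6.26 and 6.27]{LN}. In terms of the Legendre symbol,
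\[
\delta_p(u)=1+\frac1p\Big(\frac{-u}p\Big)\quad(d=3),\qquad\delta_p(u)=1+\frac{\mathbf 1_{p\mid u}}p-\frac1{p^2}\quad(d=4).
\]

For $d=4$, take $u=0$. Then $\delta_\Pi(-l)\leq\prod_{p\mid l}(1+1/p)\leq l$, so the right side of (\ref{local}) is bounded independently of $\Pi$. The left side is $\prod_{p\mid\Pi}(1+1/p-1/p^2)$, which is unbounded because $\sum1/p$ diverges.

For $d=3$, take $u=-z^2$, where $z$ is a uniformly random unit modulo $\Pi$. The left side of (\ref{local}) is $\prod_{p\mid\Pi}(1+1/p)$, which is again unbounded. If $p\nmid l$, the sum of $\big(\frac{z^2+l}p\big)$ over all residues $z$ equals $-1$ \cite[Theorem 5.48]{LN}, so its mean over the nonzero residues is at most $0$. The residues of $z$ modulo different primes are independent. Hence $\E\,\delta_\Pi(u-l)\leq\prod_{p\mid l}(1+1/p)\leq l$, and the right side of (\ref{local}) has bounded mean.

In both dimensions we have a contradiction. This completes the proof of Theorem 2.\qed

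\section{Conclusion}

Leave-one-out tuning can destroy the stability that a deterministic schedule guarantees. For Gaussian kernels, whether it does so depends on the domain and its dimension, and not on the bandwidth, the density or the noise law. The failure cannot be seen in the rate of prediction. The bound on $\beta(\hat\lambda)$ in Lemma 1.4 uses no hypothesis on the spectrum, and with (\ref{diff}) it gives a squared $L^2$ error of at most $N^{-1+o(1)}$ with probability tending to $1$. There is also a simple repair. If the search is restricted to $[N^{-\alpha'},1]$ with $0<\alpha'<1$, then $\beta(\hat\lambda)=o(N)$ on $\Omega_N$ and $\E W(N^{-\alpha'})\leq DN^{\alpha'-1}\to0$, so the algorithm is stable for every smooth kernel.

Our divergence results hold along subsequences of sample sizes, and we make no claim about their speed. We have not treated kernels of finite smoothness, or a search over all $\lambda>0$. Theorem 1 also leaves some spectra with unbounded ratios undecided, and the spheres show that such spectra can be stable.

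\end{document}
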